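# CONTROL VARIATES IN HIGH-DIMENSIONAL STOCHASTIC CONVEX OPTIMIZATION: THE STATISTICAL PRICE OF NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control variate (CV) makes the gradient of a stochastic program easier to estimate at each fixed decision. It can also make the sampled objective nonconvex, for example through negative weights. We study how much of the pointwise gain survives optimization. The objective is convex and Lipschitz on a convex subset of the Euclidean unit ball of $\mathbb R^p$. We observe $k$ independent estimates of its entire gradient map, each with root mean squared error at most $\delta$ at every fixed point. With unlimited computation, an optimality gap of $O(k\delta p^{1/(2k)})$ is attainable with probability at least one half, without regularity of the estimates. Hence $O(\log p)$ replications transfer any pointwise gain to the optimization problem, up to a logarithmic factor. For $p\ge(Ck)^{44k}$ we prove a lower bound with an exponent of the same order $1/k$. A corresponding obstruction arises for the regression weights of a single control. For convex losses with nonnegative weights, a sequence of convex programs gives a dimension-free bound.

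## 1 INTRODUCTION

Lam and Wang (2025) apply CVs to nonlinear quantities by evaluating the quantity at a reweighted empirical distribution. Their leading application is stochastic optimization. Under a local linearization in fixed dimension, they show that the variance reduction passes to the solution and its optimality gap. They also observe that the weights can be negative, which can make the sampled problem nonconvex, and suggest that nonnegativity may have to be enforced.

This observation raises a general question. Variance reduction methods are designed and assessed at a fixed decision. An optimizer examines the estimate at decisions chosen using that same estimate. When no linearization is available, *is accuracy at every fixed decision enough to optimize accurately?* The question also applies to surrogate corrections, multilevel estimators and decision-dependent controls, all of which can lose convexity.

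Let the objective be convex and $L$-Lipschitz on a convex subset of the unit ball of $\mathbb R^p$. Suppose that we see $k$ independent estimates of the gradient map, each with pointwise root mean squared error $\delta$. We prove three results.

1. **Logarithmically many replications suffice.** A gap of $12k\delta p^{1/(2k)}$ is attainable with probability at least $1/2$ (Theorem 1). The estimates can be biased and discontinuous, and the bound does not involve $L$. The procedure is explicit but not computationally efficient.

2. **Nonnegative weights remove the dimension.** If the estimates are gradients of convex functions and $\delta\le L$, then solving $k$ convex programs gives expected gap $O(k\delta(L/\delta)^{2^{-k}})$ (Theorem 2).

3. **Without convexity, nearly logarithmically many replications are necessary.** For $L=1$, $\delta\le1$ and $p\ge(Ck/\delta)^{44k}$, every procedure has a gap of order at least $k^{-1/2}$ on some instance, however small $\delta$ is (Theorem 3). The same gap is unavoidable from $k$ runs in problems where the weights of Lam and Wang (2025) achieve pointwise error $\delta$.

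The first result implies that a CV with residual gradient variance $\sigma^2$ yields expected gap $\varepsilon$ from

$$O\big(\sigma^2\ell^3/\varepsilon^2+\ell\big)\ \text{runs},\qquad \ell=\log(2pL/\varepsilon).$$

The third shows that negative weights can be a statistical obstacle, which no amount of computation removes.

### 1.1 Related Works

The weighted form of CVs for quantile estimation appears in Hesterberg and Nelson (1998). Recent asymptotic analyses include Irish et al. (2026), on balancing weights for many estimands, and Lam and Wang (2026), on side information in data-driven optimization. Jiang and Pananjady (2026) give instance-dependent finite-sample guarantees for smooth, strongly convex problems.

For nonsmooth objectives with nonconvex estimates, the general bounds known to us depend polynomially on either $L/\varepsilon$ or $p$. Stochastic approximation uses $O((L^2+\sigma^2)/\varepsilon^2)$ runs (Nemirovski et al. 2009), so reducing $\sigma$ below $L$ changes only a constant. Randomized smoothing needs order $p^{1/4}L/\varepsilon$ successive batches (Duchi et al. 2012). Highly parallel methods use about $p^{1/3}(L/\varepsilon)^{2/3}$ rounds (Bubeck et al. 2019). Uniform convergence bounds for sample average approximation (SAA) are linear in $p$ (Shapiro et al. 2009). For $L=1$, $\sigma=\varepsilon$ and $p=\varepsilon^{-4}$, all of these counts are at least of order $\varepsilon^{-2}$. Ours is $O(\log^3(1/\varepsilon))$. There is no conflict with oracle lower bounds, because we count simulation runs and allow each sampled function to be evaluated freely.

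Regularized SAA is dimension-free for convex Lipschitz losses (Shalev-Shwartz et al. 2010). It can fail when only the mean loss is convex (Sekhari et al. 2021). Our lower bound applies to all procedures and to arbitrarily small variance.

Several ingredients of the proofs are borrowed. Comparing noisy gradient trajectories in relative entropy is a standard tool for generalization bounds (Negrea et al. 2019). Wu et al. (2024) update PAC-Bayesian priors over successive batches. The regret calculation for exponential weights is classical (see van der Hoeven et al. 2018). Our contribution in Theorem 1 is to combine such tools so that relative entropy falls geometrically at a cost governed by $\delta$ alone. Theorem 2 adapts the localization method of Feldman et al. (2020) and Davis et al. (2021). Theorem 3 uses offsets as in Nemirovski (1994), and hidden keys in the spirit of Hardt and Ullman (2014), but it makes no computational assumption.

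## 2 CONTROL VARIATE ESTIMATORS AT A FIXED DECISION

Let $\Theta$ be a nonempty compact convex subset of the unit ball of $\mathbb R^p$, with Euclidean projection $\Pi$. The objective $H$ is convex on $\Theta$, and $|\nabla H|\le L$ there. The optimality gap is

$$\mathscr G(\theta)=H(\theta)-H(\theta^*),\qquad \theta^*\in\arg\min_\Theta H.$$

Thus $0\le\mathscr G\le2L$. In a stochastic program, $H(\theta)=\mathbb E h(Z,\theta)$ with $h(Z,\cdot)$ convex, and a *run* is one draw of $Z$. The letters $c,C$ denote positive absolute constants.

**Definition.** A *$\delta$-replication* is a jointly measurable random map $G:\Theta\to\mathbb R^p$ such that

$$\mathbb E|G(\theta)-\nabla H(\theta)|^2\le\delta^2\quad\text{for every fixed }\theta\in\Theta. \tag{1}$$

It is *convex* if it is the gradient of a random function that is convex on $\Theta$.

Procedures know $\Theta$ and the stated bounds, such as $L$ and $\delta$. They observe each replication in full and may randomize.

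We take objectives and losses to be continuously differentiable, but no modulus of continuity of their gradients enters the results. Functions with kinks are therefore covered whenever the assumptions hold almost everywhere in a neighborhood of $\Theta$. Convolution with a sufficiently narrow smooth kernel changes $H$ by arbitrarily little and preserves (1), by Jensen's inequality.

CVs produce replications in two ways. First, let $K(Z,\theta)\in\mathbb R^p$ have mean zero for every $\theta$, and suppose that

$$\sup_{\theta}\mathbb E|\nabla h(Z,\theta)-K(Z,\theta)-\nabla H(\theta)|^2\le\sigma^2. \tag{2}$$

The average of $\nabla h-K$ over $b$ runs is a $(\sigma/\sqrt b)$-replication.

Second, let $f(Z,\theta)$ be a scalar mean-zero control whose best coefficient is unknown, and suppose that

$$\sup_\theta\min_{\beta\in\mathbb R^p}\mathbb E|\nabla h(Z,\theta)-\beta f(Z,\theta)-\nabla H(\theta)|^2\le\sigma^2. \tag{3}$$

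With $f_i=f(Z_i,\theta)$, the regression weights used by Lam and Wang (2025) give

$$G(\theta)=\sum_{i=1}^bW_i\nabla h(Z_i,\theta),\qquad W_i=\frac1b\Big(1-\frac{\bar f(f_i-\bar f)}{\hat s^2}\Big),\qquad \hat s^2=\frac1b\sum_i(f_i-\bar f)^2. \tag{4}$$

They satisfy $\sum_iW_i=1$ and $\sum_iW_if_i=0$. The *safeguarded* estimator uses equal weights whenever the weights in (4) are undefined or one of them is negative.

**Lemma 1.** *Assume (3), $|\nabla h|\le L$, and, for every $\theta$, $\operatorname{Var}f>0$ and $|f|\le\kappa\sqrt{\operatorname{Var}f}$. For $b\ge\kappa^2$, the safeguarded estimator satisfies (1) with*

$$\delta^2=10\sigma^2/b+12L^2e^{-cb/\kappa^2}.$$

*If $f$ does not depend on $\theta$, it is a convex replication.*

*Proof.* Fix $\theta$ and rescale $f$ to have variance one. By Bernstein's inequality, the event

$$E=\Big\{|\bar f|\le\frac1{4\kappa},\quad \frac1b\sum_if_i^2\ge\frac34\Big\}$$

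fails with probability at most $3e^{-cb/\kappa^2}$. Off $E$, the error is at most $2L$.

On $E$, we have $\hat s^2\ge1/2$ and the weights (4) are nonnegative. Let $r_i$ be the residuals in (3) for the best $\beta$. The error is $\sum_iW_ir_i$. By Cauchy–Schwarz, its squared norm is at most $2|\bar r|^2+4\bar f^2b^{-1}\sum_i|r_i|^2$. Now use $\mathbb E|\bar r|^2\le\sigma^2/b$ and $\mathbb E[\bar f^2|r_1|^2]\le\sigma^2(\kappa^2+b)/b^2$.

The last claim holds because a nonnegative combination of convex losses is convex. ∎

## 3 CHALLENGES AND REMEDY FOR NONCONVEX ESTIMATES

Condition (1) says nothing about $G(\theta)$ when $\theta$ depends on $G$. After one gradient step, an iterate may already lie where $G$ is wrong. Using a fresh replication at every step avoids this, but subgradient descent takes order $L^2/\varepsilon^2$ steps.

Our remedy compares two executions of a noisy algorithm. The *actual* execution uses $G$, and the *ideal* execution uses $\nabla H$. The relative entropy of the ideal trajectory with respect to the actual one involves errors of $G$ only along the ideal trajectory. That trajectory is independent of $G$, so (1) applies.

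For noisy gradient descent, the resulting entropy bound is of order $p$. This does not make the actual output a good solution. It does make the *law* of that output a better prior for the next stage. A better prior lets the next stage tolerate more noise, which lowers its relative entropy again.

Concretely, fix $k\ge1$ and $\alpha\in(0,1/2]$. Set

$$r=\Big(\frac p{4\alpha^2}\Big)^{1/k},\qquad I_j=\frac p2r^{-j},\qquad T_j=\frac{2I_j}{\delta^2},\qquad N_j=\lceil L^2T_j\rceil,\qquad s_j^2=\frac{N_j}{T_j}.$$

Then $I_0=p/2$, $I_k=2\alpha^2$ and $s_j\ge L$.

Stage $j$, *driven by a map* $U$, generates points $\theta_1,\dots,\theta_{N_j}$ and observations

$$Y_t=U(\theta_t)+s_j\xi_t,$$

where the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^p$. Its output is $N_j^{-1}\sum_t\theta_t$. The points are chosen as follows.

- **Stage 1.** Take $\theta_1=\Pi(0)$ and $\theta_{t+1}=\Pi(\theta_t-\eta_1Y_t)$, where $\eta_1=(2pN_1s_1^2)^{-1/2}$.
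- **Stage $j\ge2$.** Take $\theta_t$ to be the mean of the probability measure

$$\nu_t(d\theta)\propto\exp\Big(-\eta_j\sum_{u<t}\langle Y_u,\theta\rangle\Big)\pi_{j-1}(d\theta),\qquad \eta_j=\Big(\frac{I_{j-1}}{N_js_j^2}\Big)^{1/2}. \tag{5}$$

Here $\pi_j$ is defined recursively as the law of the output of stage $j$ driven by $G_j$, with $G_1,\dots,G_j$ held fixed. It is a probability measure on $\Theta$ determined by the observed replications. The final estimator is a draw $\hat\theta\sim\pi_k$.

## 4 THEORETICAL GUARANTEES

### 4.1 Arbitrary Replications

**Theorem 1.** *Let $G_1,\dots,G_k$ be independent $\delta$-replications, and put*

$$B=\sqrt2\,k\delta\Big(\frac p{4\alpha^2}\Big)^{1/(2k)}.$$

*For every $x>0$, the estimator of Section 3 satisfies*

$$\mathbb P\big(\mathscr G(\hat\theta)>x\big)\le\alpha+B/x,\qquad \mathbb E\,\mathscr G(\hat\theta)\le B+2L\alpha. \tag{6}$$

*In particular, with $\alpha=1/4$, its gap is at most $12k\delta p^{1/(2k)}$ with probability at least $1/2$.*

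For the proof, let $\rho_j$ be the law of the output of stage $j$ driven by $\nabla H$, using the same prior $\pi_{j-1}$ as the actual execution. Thus $\rho_j$ depends on $G_1,\dots,G_{j-1}$ but not on $G_j$. The next lemma shows that the ideal and actual laws approach each other.

**Lemma 2.** *For $1\le j\le k$, $\ \mathbb E\,\mathrm{KL}(\rho_j\|\pi_j)\le I_j$.*

*Proof.* Condition on $G_1,\dots,G_j$. In both executions, $\theta_t$ is the same function of $Y_1,\dots,Y_{t-1}$, and the output is the same function of all the observations. Given the past, $Y_t$ is Gaussian with variance $s_j^2$ in each coordinate. Its mean is $\nabla H(\theta_t)$ in the ideal execution and $G_j(\theta_t)$ in the actual one. Data processing and the chain rule give

$$\mathrm{KL}(\rho_j\|\pi_j)\le\frac1{2s_j^2}\sum_{t=1}^{N_j}\int|G_j(\theta)-\nabla H(\theta)|^2\,Q_t(d\theta),$$

where $Q_t$ is the law of $\theta_t$ in the ideal execution.

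The measure $Q_t$ depends only on $G_1,\dots,G_{j-1}$, so it is independent of $G_j$. By Tonelli's theorem and (1), the right side has expectation at most $N_j\delta^2/(2s_j^2)=I_j$. ∎

The following lemma shows that the ideal laws remain nearly optimal.

**Lemma 3.** *Let $e_0=0$ and $e_j=\mathbb E\int\mathscr G\,d\rho_j$. Then $e_j\le e_{j-1}+\delta\sqrt{2r}$ for $1\le j\le k$.*

*Proof.* We consider the ideal execution, omit the index $j$ from $N,s,\eta$, and write $g_t=\nabla H(\theta_t)$.

For $j=1$, nonexpansiveness of $\Pi$ gives $|\theta_1-\theta^*|\le1$ and

$$\mathbb E|\theta_{t+1}-\theta^*|^2\le\mathbb E|\theta_t-\theta^*|^2-2\eta\,\mathbb E\,\mathscr G(\theta_t)+\eta^2(L^2+ps^2).$$

Sum over $t$, and use convexity and $L\le s$. This gives

$$e_1\le\frac1{2\eta N}+\eta ps^2=2\sqrt{I_0/T_1}.$$

For $j\ge2$, condition on $G_1,\dots,G_{j-1}$. This fixes both $\pi_{j-1}$ and $\rho_{j-1}$. Define

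$$\mathcal Z_t=\int\exp\Big(-\eta\sum_{u\le t}\langle Y_u,\theta\rangle\Big)\pi_{j-1}(d\theta),\qquad \mathcal Z_0=1.$$

Jensen's inequality over the Gaussian noise yields

$$\mathbb E\Big[\log\frac{\mathcal Z_t}{\mathcal Z_{t-1}}\,\Big|\,Y_1,\dots,Y_{t-1}\Big]\le\log\int e^{-\eta\langle g_t,\theta\rangle+\eta^2s^2|\theta|^2/2}\,\nu_t(d\theta).$$

We have $|\theta|\le1$ and $|\langle g_t,\theta\rangle|\le L\le s$. By Hoeffding's lemma, the right side is at most $-\eta\langle g_t,\theta_t\rangle+\eta^2s^2$.

Let $\bar\theta$ be the mean of $\rho_{j-1}$. The variational formula for relative entropy gives

$$\log\mathcal Z_N\ge-\eta\sum_t\langle Y_t,\bar\theta\rangle-\mathrm{KL}(\rho_{j-1}\|\pi_{j-1}).$$

Combining the two bounds, still conditionally, we obtain

$$\frac1N\,\mathbb E\sum_t\langle g_t,\theta_t-\bar\theta\rangle\le\frac{\mathrm{KL}(\rho_{j-1}\|\pi_{j-1})}{\eta N}+\eta s^2.$$

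By convexity, the left side is at least $\int H\,d\rho_j-H(\bar\theta)$, and $H(\bar\theta)\le\int H\,d\rho_{j-1}$. Take expectations and apply Lemma 2:

$$e_j-e_{j-1}\le\frac{I_{j-1}}{\eta N}+\eta s^2=2\sqrt{I_{j-1}/T_j}.$$

For every $j\ge1$, the quantity $2\sqrt{I_{j-1}/T_j}$ equals $\delta\sqrt{2r}$. ∎

*Proof of Theorem 1.* Lemma 3 gives $e_k\le B$. Lemma 2, Pinsker's inequality and Jensen's inequality give

$$\mathbb E\,\mathrm{TV}(\rho_k,\pi_k)\le\sqrt{I_k/2}=\alpha.$$

The first bound in (6) follows from Markov's inequality under $\rho_k$. The second follows from $0\le\mathscr G\le2L$. For the last claim, take $x=4B$. ∎

### 4.2 Convex Replications

For convex replications $\nabla\hat H_j$ and constants $\lambda_j>0$, define $w_0=\Pi(0)$ and

$$w_j=\arg\min_{\theta\in\Theta}\Big\{\hat H_j(\theta)+\frac{\lambda_j}2|\theta-w_{j-1}|^2\Big\}. \tag{7}$$

**Theorem 2.** *If the $\nabla\hat H_j$ are independent convex $\delta_j$-replications, then*

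$$\mathbb E\,\mathscr G(w_k)\le\frac{\lambda_1}2+\sum_{j=2}^k\frac{\lambda_j\delta_{j-1}^2}{2\lambda_{j-1}^2}+\frac{L\delta_k}{\lambda_k}. \tag{8}$$

*If all $\delta_j=\delta\le L$, suitable $\lambda_j$ give $\mathbb E\,\mathscr G(w_k)\le(k/2+1)\,\delta\,(L/\delta)^{2^{-k}}$.*

*Proof.* Let $u_j$ solve (7) with $H$ in place of $\hat H_j$, and let $u_0=\theta^*$. Add the optimality conditions for $u_j$ and $w_j$, and use monotonicity of $\nabla\hat H_j$. This gives

$$\lambda_j|w_j-u_j|\le|\nabla\hat H_j(u_j)-\nabla H(u_j)|.$$

Since $u_j$ is independent of $\hat H_j$, we have $\mathbb E|w_j-u_j|^2\le\delta_j^2/\lambda_j^2$.

Optimality of $u_j$ also gives $H(u_j)\le H(u_{j-1})+\frac{\lambda_j}2|u_{j-1}-w_{j-1}|^2$. Sum these inequalities, and use $|u_0-w_0|\le1$ and $H(w_k)\le H(u_k)+L|w_k-u_k|$. This proves (8).

For the last claim, put $a=(L/\delta)^{2^{-k}}$ and $\lambda_j=\delta a^{2^j-1}$. ∎

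### 4.3 Number of Simulation Runs

**Corollary 1.** *Let $0<\varepsilon\le L/2$ and $\ell=\log(2pL/\varepsilon)$. Expected gap at most $\varepsilon$ is attainable with the following numbers of runs.*

(a) *Under (2) alone: $O(\sigma^2\ell^3/\varepsilon^2+\ell)$.*

(b) *Under the assumptions of Lemma 1: $O(\sigma^2\ell^3/\varepsilon^2+\kappa^2\ell^2)$.*

(c) *If, in (b), the control does not depend on $\theta$: $O(\sigma^2/\varepsilon^2+\kappa^2\log^2(L/\varepsilon))$. This procedure solves $O(\log(L/\varepsilon))$ strongly convex programs.*

*Proof.* For (a) and (b), apply Theorem 1 with

$$\alpha=\frac{\varepsilon}{4L},\qquad k=\Big\lceil\log\frac p{4\alpha^2}\Big\rceil=O(\ell),\qquad \delta=\frac\varepsilon{5k}.$$

Then $B\le\sqrt{2e}\,k\delta\le\varepsilon/2$. Each replication takes $O(1+\sigma^2/\delta^2)$ runs in (a). By Lemma 1, it takes $O(\sigma^2/\delta^2+\kappa^2\ell)$ runs in (b).

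For (c), take $k=\lceil\log_2(L/\varepsilon)\rceil$, $\lambda_j=4^j\varepsilon$ and $\delta_j^2=2^j\varepsilon^2$. The right side of (8) is at most $5\varepsilon$. Replication $j$ takes $O(2^{-j}\sigma^2/\varepsilon^2+\kappa^2\log(L/\varepsilon))$ runs. Sum over $j$ and rescale $\varepsilon$. ∎

## 5 A LOWER BOUND FOR ALL PROCEDURES

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k\ge1$, $0<\delta\le1$ and $p\ge(Ck/\delta)^{44k}$. In each setting below, there are a set $\Theta$ and a finite family of instances such that every procedure satisfies*

$$\mathbb P\Big(\mathscr G(\hat\theta)>\frac1{6\sqrt k}\Big)\ge\frac45$$

*on some instance.*

(a) *$L=1$, and the procedure sees $k$ independent smooth functions whose gradients are $\delta$-replications.*

(b) *$L=1$, and the procedure sees $k$ runs of a convex loss and of a smooth mean-zero control function. The gradient $K$ of the control function satisfies (2) with $\sigma=\delta$.*

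(c) *$L=2$, $k\ge4$, and the procedure sees $k$ runs of a convex loss and of a scalar control. The control has a known law and does not depend on $\theta$. The estimator (4), computed from these runs without the safeguard, is a $\delta$-replication.*

In (c), nonnegative weights with the same accuracy would give expected gap $O(\sqrt\delta)$, by Theorem 2 with one replication.

The proof places hidden labels on a tree. A replication can recover the label of a node if the query point carries enough of its children's labels. It does so using a few selected children, but it contains no further information about their subtrees. A chain of deductions from a leaf to the root can therefore use each replication only once.

### 5.1 The Objective

Set

$$R=\Big\lceil\frac{20(k+1)}\delta\Big\rceil,\quad M=R^5,\quad D=R^{12},\quad m=R^4D^k,\quad q=\frac MD,\quad \gamma=\frac1{2(k+1)^{3/2}}.$$

The nodes of the tree are the words $v$ of length $|v|\le k$ over $[D]=\{1,\dots,D\}$. The root is the empty word $\varnothing$, and the children of $v$ are the words $vi$. Each node has a label $a_v\in[m]$. An instance is a choice of all the labels.

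The coordinates of $\theta$ are indexed by pairs $(v,a)$ with $a\in[m]$. Their number satisfies

$$p_0\le2mD^k\le R^{29k}\le(41k/\delta)^{29k}.$$

Any additional coordinates are fixed at zero. Let $\Theta=\{\theta\ge0:|\theta|\le1\}$, and write

$$u_{v,a}=D^{|v|/2}\theta_{v,a},\qquad x_v=u_{v,a_v},\qquad c_v=(k-|v|)\gamma.$$

Choose a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\gamma/2,\infty)$ and $0\le\psi''\le4/\gamma$. The smoothed minimum $\mu(x,y)=y-\psi(y-x)$ is concave. Its partial derivatives are nonnegative and sum to one, and

$$\min(x,y)\le\mu(x,y)\le\min(x+\gamma/2,\,y). \tag{9}$$

In particular, $\mu(x,y)=y$ when $y\le x$. Define, from the leaves upward,

$$\Psi_v=\mu(x_v+c_v,A_v),\qquad A_v=\begin{cases}1,&|v|=k,\\ D^{-1}\sum_i\Psi_{vi},&|v|<k,\end{cases}\qquad H=-\Psi_\varnothing. \tag{10}$$

By induction, $H$ is smooth and convex, and $0\le\Psi_v\le1$ on $\Theta$.

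Put $d_v=\psi'(A_v-x_v-c_v)$ and $\omega_v=d_v\prod_{w}(1-d_w)$, where $w$ ranges over the proper ancestors of $v$. The only nonzero partial derivatives of $H$ are

$$\partial H/\partial\theta_{v,a_v}=-D^{-|v|/2}\omega_v. \tag{11}$$

The $\omega_v$ sum to at most one along each path from the root to a leaf. Hence $|\nabla H|^2\le\sum_vD^{-|v|}\omega_v\le1$.

The point with all $x_v=(k+1)^{-1/2}$ and all other coordinates zero lies in $\Theta$. At that point, $\Psi_\varnothing\ge(k+1)^{-1/2}$. By (9), $\Psi_\varnothing\le x_\varnothing+(k+1)\gamma$ everywhere. Therefore

$$\mathscr G(\theta)\ge\frac1{2\sqrt{k+1}}-\theta_{\varnothing,a_\varnothing}. \tag{12}$$

For $J\subset[D]$ of size $M$, let $\mathcal T_J$ be the subtree of words with no letter in $J$. Define $\Psi^J_v$, $A^J_v$ and $H^J$ by (10) on this subtree, averaging over the $D-M$ remaining children.

**Lemma 4.** *For every such $J$ and every $\theta\in\Theta$, $\ |\nabla H^J(\theta)-\nabla H(\theta)|^2\le\delta^2/2$.*

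*Proof.* Deleting a fraction $q$ of a collection of numbers in $[0,1]$ changes their average by at most $q$. Induction from the leaves gives $|A_v^J-A_v|\le kq$. Thus $|d_v^J-d_v|\le4kq/\gamma$ and $|\omega_v^J-\omega_v|\le4k(k+1)q/\gamma$.

In formula (11) for $H^J$, the factor $\omega_v$ is replaced by $(1-q)^{-|v|}\omega_v^J$ on $\mathcal T_J$, and by zero elsewhere. We have $(1-q)^{-k}-1\le2kq$, and at most a fraction $kq$ of each level lies outside $\mathcal T_J$. The squared difference of the gradients is therefore at most

$$(k+1)\Big[kq+\big(2kq+4k(k+1)q/\gamma\big)^2\Big]\le(k+1)^2q+100(k+1)^8q^2.$$

Since $q=R^{-7}$, this is at most $\delta^2/2$. ∎

### 5.2 The Replications

A *record* consists of three items:

- a uniformly random set $J\subset[D]$ of size $M$;
- the labels of the leaves of $\mathcal T_J$;
- for each internal node $v\in\mathcal T_J$ and each $i\in J$, an independent permutation $\tau_{v,i}$ of $[m]$, uniform subject to $\tau_{v,i}(a_v)=a_{vi}$.

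Let $\chi(x)=\mu(1,x)$, so that $\min(x,1)\le\chi(x)\le\min(x,2)$ and $0\le\chi'\le1$. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,\gamma/8]$, equals one on $[\gamma/4,\infty)$, and has $|\phi'|\le16/\gamma$. For internal $v\in\mathcal T_J$, set

$$S_v(a)=\frac1M\sum_{i\in J}\chi\big(u_{vi,\tau_{v,i}(a)}\big),\qquad \tilde x_v=\sum_{a\in[m]}u_{v,a}\,\phi(S_v(a)).$$

For leaves of $\mathcal T_J$, set $\tilde x_v=x_v$. Define $\tilde H$ in the same way as $H^J$, with $\tilde x_v$ in place of $x_v$. It is a smooth function determined by the record.

**Lemma 5.** *For every labeling, $\nabla\tilde H$ is a $\delta$-replication.*

*Proof.* Fix $\theta\in\Theta$ and put $\bar\chi_v=D^{-1}\sum_{i\in[D]}\chi(x_{vi})$. Let $E$ be the event that every internal $v\in\mathcal T_J$ satisfies

$$S_v(a)<\gamma/8\quad\text{for all }a\ne a_v,\qquad S_v(a_v)>\bar\chi_v-\gamma/8. \tag{13}$$

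*Probability of $E$.* Given $J$ and $a\ne a_v$, the summands of $S_v(a)$ are independent and lie in $[0,2]$. Each $\tau_{v,i}(a)$ is uniform on $m-1$ labels. By Cauchy–Schwarz, each summand has mean at most $D^{k/2}/\sqrt{m-1}\le\gamma/16$.

The score $S_v(a_v)$ equals $M^{-1}\sum_{i\in J}\chi(x_{vi})$. This expression is defined for every internal node of the full tree, and it is a sample mean without replacement with expectation $\bar\chi_v$.

Hoeffding (1963) bounds the probability of a one-sided deviation $z$ by $e^{-Mz^2/2}$ in both cases. A union bound gives

$$\mathbb P(E^c)\le p_0e^{-M\gamma^2/512}\le p_0e^{-3R^2}.$$

*On $E$, the functions $\tilde H$ and $H^J$ agree near $\theta$.* We use induction from the leaves. Suppose the two recursions agree near $\theta$ at all children of $v$ in $\mathcal T_J$. By (13), $\tilde x_v=x_v\phi(S_v(a_v))$ near $\theta$. If $S_v(a_v)>\gamma/4$, then $\tilde x_v=x_v$ nearby, and the recursions agree at $v$.

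Otherwise, (13) gives $\bar\chi_v<3\gamma/8$. By (9), each remaining child satisfies

$$\Psi^J_{vi}\le\min(x_{vi}+c_{vi}+\gamma/2,\,1)\le\chi(x_{vi})+c_v-\gamma/2.$$

Consequently,

$$A_v^J\le\frac{\bar\chi_v}{1-q}+c_v-\frac\gamma2<c_v.$$

Both $x_v$ and $\tilde x_v$ are nonnegative at $\theta$. Both recursions therefore return $A_v^J$ near $\theta$, which completes the induction. By Lemma 4, the squared gradient error on $E$ is at most $\delta^2/2$.

*Contribution of $E^c$.* The vector $-\nabla\tilde H$ is a nonnegative combination of the $\nabla\tilde x_v$ with total weight at most one. On $\Theta$,

$$|\nabla\tilde x_v|\le m\big(D^{k/2}+16D^k/\gamma\big)\le17p_0/\gamma.$$

The contribution of $E^c$ to the mean squared error is thus at most

$$(18p_0/\gamma)^2p_0e^{-3R^2}\le\frac{\delta^2}2R^{90k}e^{-3R^2}\le\frac{\delta^2}2.$$

Here we used $648/(\gamma\delta)^2\le R^3$, $p_0\le R^{29k}$ and $k\le R/20$. ∎

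**Lemma 6.** *Let the labels be independent and uniform. Every procedure that sees $k$ records, independent given the labels, has gap greater than $0.176/\sqrt k$ with probability at least $0.99$.*

*Proof.* The sets $J_1,\dots,J_k$ are independent of the labels. They fail to be pairwise disjoint with probability at most $k^2M^2/(2D)\le1/800$. Condition on disjoint values of these sets.

Call an edge *shown* if some record contains a permutation for it. Each edge is shown by at most one record. Let $\mathcal U$ be the connected component of the root in the graph of shown edges.

Record $l$ shows $(v,vi)$ exactly when $i\in J_l$ and $v$ has no letter in $J_l$. The letters of a word in $\mathcal U$ therefore belong to distinct sets $J_l$. A word of length $k$ in $\mathcal U$ has a letter in every $J_l$, so no record gives its label.

Apart from the permutations on the edges of $\mathcal U$, all the data are generated from labels outside $\mathcal U$. They are independent of the labels and permutations within $\mathcal U$.

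Since $\mathcal U$ is a tree, its labels and permutations can be generated in another order. First draw a uniform root label and independent uniform permutations. Then propagate the label along the edges. This gives the same joint law, because both methods are uniform on consistent configurations. Hence $a_\varnothing$ is uniform given all the data.

At most $16(k+1)$ coordinates of $\hat\theta$ can be as large as $1/(4\sqrt{k+1})$. By (12), the gap exceeds $1/(4\sqrt{k+1})>0.176/\sqrt k$, except with total probability at most $1/800+16(k+1)/m<0.01$. ∎

### 5.3 Proof of Theorem 3

In each part, we bound the probability averaged over the labelings. Some labeling then satisfies the bound. Part (a) follows from Lemmas 5 and 6.

For (b) and (c), declare each run *exceptional* with probability $\beta=1/(10k)$, and *ordinary* otherwise. Each ordinary run draws a fresh record. With probability at least $0.9$, all runs are ordinary. On that event, the data defined below are functions of $k$ records and of randomness unrelated to the labels. The gap bound of Lemma 6 then holds with overall probability at least $0.9\times0.99>4/5$.

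**Part (b).** Use the construction with $\delta_0=\delta/\sqrt{10k}$ in place of $\delta$. Define the loss $h$ and the corrected loss $\hat H$ by

$$(h,\hat H)=\begin{cases}(0,\ \tilde H),&\text{ordinary run},\\[2pt] \big(H/\beta,\ \ H-\frac{1-\beta}\beta(\mathbb E\tilde H-H)\big),&\text{exceptional run}.\end{cases}$$

The loss is convex, and both functions have mean $H$. Thus $h-\hat H$ is a mean-zero control function. By Lemma 5 and Jensen's inequality,

$$\mathbb E|\nabla\hat H-\nabla H|^2\le(1-\beta)\delta_0^2+\frac{(1-\beta)^2}\beta\delta_0^2\le\delta^2.$$

The dimension is at most $(41k/\delta_0)^{29k}\le(Ck/\delta)^{44k}$.

**Part (c).** Use the construction with $\delta_0=c\delta$. There are finitely many labelings and records. We can therefore choose $\Lambda\ge1$ that bounds the Hessian norm of every possible $\tilde H$ on $\Theta$. Put $\zeta=1/(1000\Lambda\sqrt k)$. Each run draws an independent uniform $V$ on $[0,1]$, and

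$$(X,h)=\begin{cases}\big(\zeta V,\ \ \zeta\Lambda|\theta|^2+X\tilde H\big),&\text{ordinary run},\\[2pt] \big(B_0(1+V),\ \ \zeta\Lambda|\theta|^2+XH\big),&\text{exceptional run}.\end{cases}$$

Choose $B_0$ so that $\mathbb EX=1$, which gives $B_0\ge3k$. The control is $f=X-1$, and its law does not depend on the labels. Every loss is convex on $\Theta$. The objective is

$$H_1=\zeta\Lambda|\theta|^2+H+\tfrac12(1-\beta)\zeta(\mathbb E\tilde H-H).$$

We have $|\nabla H_1-\nabla H|\le3\zeta\Lambda$. Thus $H_1$ is $2$-Lipschitz, and its gap differs from that of $H$ by at most $0.006/\sqrt k$. Since $0.176-0.006>1/6$, the claimed gap follows.

It remains to check the accuracy of (4). Since $\sum_iW_i=\sum_iW_iX_i=1$,

$$\sum_iW_ih_i=\zeta\Lambda|\theta|^2+H+\sum_{i\text{ ordinary}}W_iX_i(\tilde H_i-H).$$

Put $\Delta=\sum_{i\text{ ordinary}}|W_i|X_i$. Condition on the $X_i$, and apply Minkowski's inequality and Lemma 5. The root mean squared error of (4) for $\nabla H_1$ is then at most $\delta_0(1+\sqrt{\mathbb E\Delta^2})$.

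By Cauchy–Schwarz, $\sum_i|W_i|\le1+|\bar X-1|/\hat s$. There are three cases.

- If all runs are exceptional, then $\Delta=0$.
- If both types occur, then $\hat s\ge B_0/(2\sqrt{2k})$ and $|\bar X-1|\le2B_0$. Hence $\Delta\le\zeta(1+4\sqrt{2k})\le1$.
- If all runs are ordinary, then $\Delta\le1+1/\hat s_V$, where $\hat s_V^2$ is the empirical variance of the $V_i$.

To bound the last expression, form $\lfloor k/4\rfloor$ disjoint groups of four of the $V_i$. Then $k\hat s_V^2$ is at least the total of the within-group sums of squares. Each of these is the squared norm of a three-dimensional vector with bounded density, so its reciprocal has finite mean. Jensen's inequality gives $\mathbb E\hat s_V^{-2}\le C$ for all $k\ge4$.

Thus $\mathbb E\Delta^2\le C$, and a sufficiently small $c$ completes the proof. ∎

## 6 FURTHER DISCUSSIONS

### 6.1 Sharpness

Let $\Gamma(k,p)$ be the infimum of the factors $\Gamma$ such that, for all $\Theta$, $L$ and $\delta$, some procedure using $k$ independent $\delta$-replications guarantees gap at most $\Gamma\delta$ with probability at least $1/2$. Apply Theorem 3(a) with $\delta=Ckp^{-1/(44k)}$. Together with Theorem 1, this gives

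$$c\,k^{-3/2}p^{1/(44k)}\le\Gamma(k,p)\le12k\,p^{1/(2k)}\qquad\text{for }p\ge(Ck)^{44k}.$$

The upper bound holds for all $p$. A factor polylogarithmic in $p$ is therefore attainable with $O(\log p)$ replications, and it requires $\Omega(\log p/\log\log p)$.

With no restriction on the dimension, Theorem 3(b) shows that order $L^2/\varepsilon^2$ runs are necessary under (2), for every $0<\sigma\le L$ and $\varepsilon\le cL$. Stochastic approximation attains this order.

The term $\sigma^2/\varepsilon^2$ in Corollary 1(a) is necessary already in one dimension, for $\varepsilon\le L/4$. This is the classical two-point bound for $h(Z,\theta)=Z\theta$ on $[-1,1]$ with $Z\sim\mathcal N(\pm4\varepsilon,\sigma^2)$.

### 6.2 Limitations

The procedure of Theorem 1 integrates against recursively defined priors. We do not know whether its guarantee can be achieved in polynomial time. We have not determined the best constant in the exponent of $p$, or whether the factor $\ell^3$ is needed. Finally, the raw losses in Theorem 3(b) and (c) have rare gradients of order $k$, although their means have bounded gradients. We do not claim the same lower bound when the raw gradients are bounded by a constant.

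## 7 EXAMPLES

### 7.1 Surrogate Corrections

Let $\tilde h$ be a surrogate loss whose mean $H_{\rm sur}$ is known. The corrected objective is

$$H_{\rm sur}(\theta)+\frac1b\sum_{i=1}^b\big[h(Z_i,\theta)-\tilde h(Z_i,\theta)\big].$$

It is generally nonconvex, even when both losses are convex. Corollary 1(a) applies with $K=\nabla\tilde h-\nabla H_{\rm sur}$. Up to logarithms, the number of runs is governed by the largest pointwise variance of $\nabla h-\nabla\tilde h$. The systematic error of the surrogate does not enter the bound.

### 7.2 Faster Integration Rules

Suppose an integration rule with budget $b$ estimates the gradient at each fixed decision with root mean squared error at most $Ab^{-a}$. The rule may use signed weights and may be biased. Split a budget $n\ge k=\lceil\log(4p)\rceil$ among $k$ independent replications. With probability at least $1/2$, Theorem 1 gives a gap of

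$$O\big(A\,n^{-a}\log^{1+a}(4p)\big),$$

where the constant depends only on $a$. Thus every polynomial rate of pointwise gradient estimation, including a rate faster than $n^{-1/2}$, carries over to convex optimization with only a polylogarithmic loss in the dimension.
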